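\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{myrek}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\bf Conditional Pass and Memory Lower Bounds for the Randomized SVD of Third-Order Oriented Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized oriented singular value decomposition (RO-SVD) of Ding, Wei and Xie aims at the accuracy of the truncated oriented SVD (TO-SVD) with a few passes over the mode-3 unfolding. Assuming $\NP\neq\RP$, we prove worst-case limits for every polynomial-time algorithm that returns slices of bounded rank under an orthogonal transform. Fix $t\ge2$, and allow $t$ passes, the first of them one-sided, with $n/(6t)$ matrix-vector products in total. On $n\times n\times n$ tensors, no such algorithm guarantees even $2^n$ times the TO-SVD error. Nor can it guarantee a factor $n^{O(1)}\gamma^{-\omega}$ with $\omega<1/(2t-2)$, where $\gamma$ is the smallest relative gap among the leading singular values. In exact arithmetic, the RO-SVD with $q$ power iterations attains the exponent $1/(2t-2)$ for $t=2q+2$. For a stream of $n\times n$ frames, a constant factor in a constant number of sweeps requires nearly $n^2$ bits of memory. The obstruction comes from limiting time and data access together: either restriction alone permits a constant factor.
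\end{abstract}

\section{Introduction}

Videos, hyperspectral images and many other data sets are third-order tensors with strongly correlated frontal slices. They can be compressed by general tools \cite{Kolda} such as the higher order singular value decomposition (HOSVD) \cite{DeLathauwer} and the T-SVD \cite{KilmerMartin}. Zeng and Ng \cite{ZengNg} designed the oriented SVD (O-SVD) for this kind of data. It transforms the third mode by the left singular vectors of the mode-3 unfolding and then decomposes each transformed slice. Ding, Wei and Xie \cite{DWX} introduced a truncated version, the TO-SVD, and a randomized version, the RO-SVD. They measured the error of the second against that of the first.

For other formats, randomization loses little accuracy. Halko \emph{et al.} \cite{HMT} proved this for matrices, Zhang \emph{et al.} \cite{ZSKA} for the T-SVD, and Minster \emph{et al.} \cite{MSK} for the HOSVD. Sun \emph{et al.} \cite{Sun} obtained Tucker approximations from a small one-pass sketch. All these methods have bounds that require no singular value gap. The O-SVD differs in one respect: it uses the individual leading singular vectors, and not only their span. Theorem 4.2 of \cite{DWX} nevertheless states a bound that is independent of the gaps among the leading singular values; we return to it in Remark \ref{rem:source}. Even if a particular method fails to resolve these vectors, a better one might find a good transform by other means, for example by optimization \cite{NewmanKeegan}. Keegan and Newman \cite{KeeganNewman} showed that the singular vectors are not always the best choice.

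We prove that no polynomial-time method can do this in general, unless $\NP=\RP$. The TO-SVD that serves as our benchmark keeps rank two in each slice. The competing algorithm may choose any orthogonal transform, keep any number of slices, and use any fixed rank $\ell$ in each. Under these conditions we obtain two worst-case bounds.
\begin{itemize}
\item With $t$ passes, the first one-sided, and $n/(6t)$ products with the unfolding of an $n\times n\times n$ tensor, a factor $C$ cannot be guaranteed, even if the relative gaps are at least $(Cn^5)^{-(2t-2)}$ (Theorem \ref{thm:pass}). Up to powers of $n$, the RO-SVD therefore has the best possible dependence on the gap for its number of passes (Theorem \ref{thm:upper}).
\item With $t$ sweeps over $n\times n$ frames and $m$ bits of memory, a factor $C$ cannot be guaranteed if $tmC^2\le n^{2-\theta}$ for a fixed $\theta>0$ (Theorem \ref{thm:memory}).
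\end{itemize}

The lower bounds for matrix-vector products in \cite{SER,BakshiNarayanan,ZhangEtAl} hold regardless of running time. No argument of that kind can give our result, because two passes and $4k_1+2$ products suffice when time is unlimited, where $k_1$ is the number of retained slices. NP-hardness alone cannot give it either, because the TO-SVD is computable in polynomial time. We combine the two kinds of argument. A satisfying assignment of a formula is placed in the singular vectors by a perturbation which a full SVD detects and a few passes do not. Trade-offs of this general type are known for specially constructed problems in learning \cite{DGR} and communication \cite{Harsha}. We know of none for a standard matrix or tensor factorization.

Several ingredients come from earlier work. Choosing an orthogonal transform is the real analogue of choosing an ensemble for a mixed quantum state \cite{HJW}, and testing for an ensemble of rank-one matrices is NP-hard \cite{Gurvits,Gharibian}. We need a robust gap between rank one and rank $\ell$. For this we use moment matrices, as Guruswami \emph{et al.} \cite{GRT} did over finite fields, together with secret sharing \cite{BGW,IKOS}. Broadbent and Grilo \cite{BroadbentGrilo} used witnesses with computable marginals in a hardness proof. The reduction to Krylov data, and the matching of moments by Wishart matrices, follow ideas of Chewi \emph{et al.} \cite{Chewi}.

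Section \ref{sec:prelim} fixes the notation and the model of computation. Section \ref{sec:sat} encodes satisfiability in the choice of a transform. Section \ref{sec:pass} proves the bound on passes and compares it with the RO-SVD. Section \ref{sec:memory} treats memory, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Tensors are written in calligraphic letters and matrices in capitals. We identify a matrix with the vector of its entries when convenient. A Gaussian matrix has independent standard normal entries, and $e_j$ is the $j$th coordinate vector. The \emph{distance} between two probability laws is their total variation distance.

Let $\A\in\R^{I_1\times I_2\times I_3}$. Its mode-3 unfolding $A=A_{(3)}\in\R^{I_3\times I_1I_2}$ has the frontal slices as rows. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, continued by zeros, and let $u_i$ be the left singular vectors. The \emph{O-SVD slices} are the $I_1\times I_2$ matrices $H_i=A^Tu_i$. Then $\A=\sum_iH_i\otimes u_i$, where $(H\otimes u)_{abc}=H_{ab}u_c$.

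\begin{mydef}[TO-SVD \cite{DWX}]
The TO-SVD with parameters $k_1,k_2$ keeps $H_1,\dots,H_{k_1}$ and truncates each of them to rank $k_2$. Its error $e(\A)$ is given by
\begin{equation}\label{eq:error}
e(\A)^2=\sum_{i>k_1}\sigma_i^2+\sum_{i\le k_1}\sum_{j>k_2}\sigma_j(H_i)^2 .
\end{equation}
\end{mydef}

For $\sigma_{k_1}>0$ we define the \emph{gap}
\[
\gamma(\A)=\min_{1\le i\le k_1}\left(1-\sigma_{i+1}/\sigma_i\right).
\]
If the gap is positive, then $H_1,\dots,H_{k_1}$ are unique up to sign, and $e(\A)$ is well defined.

\begin{mydef}[Width]
An oriented decomposition of width $\ell$ is an expression $\X=\sum_iX_i\otimes y_i$, with any number of terms, in which the vectors $y_i$ are nonzero and pairwise orthogonal and every $X_i$ has rank at most $\ell$.
\end{mydef}

The TO-SVD and the RO-SVD have width $k_2$. This largest rank is the parameter that enters their storage cost in \cite[Table 1]{DWX}.

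\begin{mydef}[Approximation algorithm]
A $C$-approximation of width $\ell$ is a randomized algorithm with oracle access to a tensor $\A$ with $\sigma_1\le2$. It is given the dimensions, $k_1$, $k_2$, and positive rationals $\gamma_0\le\gamma(\A)$ and $\varepsilon\ge e(\A)$. With probability at least $1/2$ it returns a rational oriented decomposition $\X$ of width $\ell$ such that $\|\A-\X\|_F\le C\varepsilon$. It is efficient if its running time is polynomial in $I_1I_2I_3$ and in the bit lengths of $\gamma_0$ and $\varepsilon$.
\end{mydef}

\begin{mydef}[Pass]
In one pass the algorithm submits matrices $X$ and $Y$, which may depend on earlier answers, and receives $AX$ and $A^TY$. Every column counts as one product. The first pass is one-sided: it uses only $A$ or only $A^T$, and this choice is fixed in advance.
\end{mydef}

An algorithm whose first pass is unrestricted is covered by adding one pass. The RO-SVD with oversampling $p$ and $q$ power iterations in its first stage makes $2q+2$ passes of $k_1+p$ products each.

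\begin{myrek}[Precision]\label{rem:precision}
The algorithm may request $b$ binary places of each answer, at a cost of $b$ in time, and the oracle uses unbiased random rounding. The law of an answer is then $2^b$-Lipschitz in its exact value. Hence, for an efficient algorithm, polynomially many digits of the tensor determine the output law to within $0.01$. The tensors that we sample are built from rational data and Gaussian matrices by arithmetic, orthonormalization and positive semidefinite square roots. These digits can therefore be sampled in polynomial time, except with probability $0.01$. On inputs that violate its assumptions, an algorithm is stopped when it exceeds any of its resource bounds.
\end{myrek}

We use two published results.

\begin{mylem}[\cite{HMT,ZSKA}; see {\cite[Theorem 4.1]{DWX}}]\label{lem:rsvd}
Let $p\ge2$. The rank-$r$ randomized SVD of a matrix $M$, with oversampling $p$ and any number of power iterations, has expected squared Frobenius error at most $(1+\frac r{p-1})\sum_{j>r}\sigma_j(M)^2$. Moreover, let $\Omega_1,\Omega_2$ be independent Gaussian matrices with $r+p$ columns, where $\Omega_1$ has $r$ rows. Then $\E\|M\Omega_2\Omega_1^\dagger\|_F^2=\frac r{p-1}\|M\|_F^2$.
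\end{mylem}

\begin{mylem}[{\cite[inequality (10)]{HLPS}}]\label{lem:comm}
Two players hold the first and the second coordinates, respectively, of independent pairs of standard normal variables with correlation $\rho$. They exchange $b$ bits by a randomized interactive protocol. Then the Kullback--Leibler divergence, in bits, of the law of the transcript from its law at correlation $0$ is at most $\rho^2b$.
\end{mylem}

\section{O-SVD and Satisfiability}\label{sec:sat}

We associate a family of slices with a 3-CNF formula $\varphi$. If $\varphi$ is satisfiable, an orthogonal transform makes all of them rank one. The difficulty is to compute the slices without knowing a satisfying assignment.

\subsection{Constraints with Known Marginals}

The following lemma is a form of the secret sharing technique of \cite{BGW,IKOS}.

\begin{mylem}\label{lem:marginals}
Fix $T\ge1$. There are a finite set $\mathbb D$ and a polynomial-time algorithm with the following property. Given $\varphi$, it produces a system of constraints, each on at most four variables with values in $\mathbb D$. It also produces a rational $\pi(\alpha)\in[0,1]$ for every partial assignment $\alpha$ of at most $T$ variables, with $\pi(\emptyset)=1$. Furthermore:\\
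{\rm(1)} if the system has a solution, then $\varphi$ is satisfiable;\\
{\rm(2)} if $\varphi$ is satisfiable, there is a random solution that extends each such $\alpha$ with probability $\pi(\alpha)$.
\end{mylem}

\begin{proof}
Let $\mathbb F$ be a prime field with more than $9T+1$ elements, and let $\mathbb D$ be the set of polynomials over $\mathbb F$ of degree at most $3T$. For a clause $c$, let $P_c(v)$ be the product of the factors $v_i-1$ for its positive literals and $v_i$ for its negative literals. The $P_c$ have a common zero over $\mathbb F$ exactly when $\varphi$ is satisfiable.

Let $u$ range over the variables $i$ and the clauses $c$ of $\varphi$. For $a\in\mathbb F^*$ introduce a variable $z_{u,a}\in\mathbb D$, and impose
\[
z_{u,a}(b)=z_{u,b}(a),\qquad P_c\big((z_{i,a}(0))_i\big)=a\,z_{c,a}(0)\qquad(a,b\in\mathbb F^*).
\]

\noindent\textbf{Part I:} Fix distinct $b_0,\dots,b_{3T}\in\mathbb F^*$ and weights $\lambda_j$ such that $g(0)=\sum_j\lambda_jg(b_j)$ for all $g\in\mathbb D$. Given a solution, put $f_u=\sum_j\lambda_jz_{u,b_j}$. The first constraints give $f_u(a)=z_{u,a}(0)$. By the second ones, $P_c((f_i(x))_i)-xf_c(x)$ vanishes on $\mathbb F^*$. Its degree is at most $9T$, so it also vanishes at $0$. Thus $(f_i(0))_i$ is a common zero, which proves (1).

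\smallskip
\noindent\textbf{Part II:} Let $v$ be a common zero. Choose independent uniform polynomials $f_i$ of degree at most $T$ with $f_i(0)=v_i$, and put $f_c(x)=P_c((f_i(x))_i)/x$. Next choose, independently, a uniform symmetric polynomial $F_u(x,y)$ of degree at most $3T$ in each variable with $F_u(x,0)=f_u(x)$. Then $z_{u,a}=F_u(a,\cdot)$ is a solution.

A partial assignment $\alpha$ involves a set $E\subset\mathbb F^*$ of at most $T$ points $a$. Let $\phi(x)=\prod_{a\in E}(1-x/a)$. If $g\in\mathbb D$ vanishes on $E$, the symmetric polynomial
\[
g(x)\phi(y)+\phi(x)g(y)-g(0)\phi(x)\phi(y)
\]
equals $g(x)$ at $y=0$ and vanishes for $x\in E$. Adding it to $F_u$ shows that the law of $(z_{u,a})_{a\in E}$, given $f_u$, depends only on the values of $f_u$ on $E$. The values $f_i(a)$, $a\in E$, are independent and uniform, and they determine the values $f_c(a)$.

The probability of extending $\alpha$ is therefore given by an experiment that does not refer to $v$. Draw these values for the at most $3T$ relevant indices $i$, replace each relevant $f_u$ by its interpolant on $E$, and draw $F_u$. This experiment has constant size and is defined for every $\varphi$. We compute $\pi(\alpha)$ by enumerating it.
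\end{proof}

\subsection{The Hidden Transform and its Certificate}

\begin{mythm}\label{thm:hidden}
Fix $\ell\ge1$. There are a rational $\eta\in(0,1/2]$ and a polynomial-time algorithm that, given $\varphi$, either correctly reports that $\varphi$ is unsatisfiable or returns the following: an integer $d\ge2$ and a rational positive semidefinite matrix $\Gamma$ of order $d^2$, with entries in $[0,1]$ and $\Gamma_{11}=1$. Put
\[
k=d^4,\qquad B=\begin{bmatrix}\Gamma^{1/2}\\0\end{bmatrix}\in\R^{k\times d^2},\qquad \mathbb L=\operatorname{range}(\Gamma)\subset\R^{d\times d}.
\]
{\rm(1)} If $\varphi$ is satisfiable, there is an orthogonal matrix $W=[w_1,\dots,w_k]$ such that every $B^Tw_i$, as a $d\times d$ matrix, has rank at most one.\\
{\rm(2)} If $\varphi$ is unsatisfiable, then $\sigma_{\ell+1}(Y)\ge\eta|Y_{11}|$ for all $Y\in\mathbb L$.
\end{mythm}

\begin{proof}
Apply Lemma \ref{lem:marginals} with $T=16\ell$. Index the coordinates of $\R^d$ by the partial assignments of at most $4\ell$ variables, with the empty one first. Let the entry of $\Gamma$ in position $((\alpha_1,\alpha_2),(\alpha_3,\alpha_4))$ be $\pi(\alpha_1\cup\dots\cup\alpha_4)$, or zero if two of these assignments conflict. Check that $\Gamma$ is positive semidefinite and that each of its columns $Y$ satisfies these linear conditions:
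\begin{itemize}
\item[(a)] $Y_{\alpha\alpha'}=0$ if $\alpha$ and $\alpha'$ conflict;
\item[(b)] if $\alpha$ assigns fewer than $4\ell$ variables and $x$ is another variable, then $Y_{\alpha\alpha}$ is the sum of $Y_{\alpha'\alpha'}$ over the extensions $\alpha'$ of $\alpha$ to $x$;
\item[(c)] $Y_{\alpha\alpha}=0$ if $\alpha$ violates a constraint.
\end{itemize}
If a check fails, report that $\varphi$ is unsatisfiable.

\smallskip
\noindent\textbf{Part I:} Let $\varphi$ be satisfiable, and let $\chi\in\{0,1\}^d$ indicate the partial assignments that the random solution extends. Then
\[
\Gamma=\E\,\operatorname{vec}(\chi\chi^T)\operatorname{vec}(\chi\chi^T)^T .
\]
Every $\chi\chi^T$ satisfies (a)--(c), so all checks succeed. By Carath\'eodory's theorem for cones, $\Gamma=\widetilde B^T\widetilde B$ for a matrix $\widetilde B$ whose $k$ rows are multiples of vectors $\operatorname{vec}(\chi\chi^T)$. Since $B$ and $\widetilde B$ have the same size and the same Gram matrix, $\widetilde B=W^TB$ for an orthogonal $W$.

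\smallskip
\noindent\textbf{Part II:} Let $\varphi$ be unsatisfiable. Put $s=|\mathbb D|^4$ and $\eta=s^{-\ell}/2$. Take $Y\in\mathbb L$ with $Y_{11}=1$, and write $y(\alpha)=Y_{\alpha\alpha}$. Suppose that $\alpha$ assigns at most $4j$ variables and $|y(\alpha)|\ge s^{-j}$, where $j<\ell$.

For a constraint $\psi$, consider the at most $s$ extensions of $\alpha$ to the variables of $\psi$. By (b), one of them, say $\alpha_\psi$, has $|y(\alpha_\psi)|\ge s^{-j-1}$. By (c), it satisfies $\psi$. We claim that, for some $\psi$, a second extension has $|y|\ge\eta$.

Assume not. Let $x$ be a variable of $\psi$ not assigned by $\alpha$. By (b),
\[
|y(\alpha\cup\{x\mapsto g\})|\ 
\begin{cases}
<s\eta,& g\ne\alpha_\psi(x),\\
>s^{-j}-s\eta\ge s\eta,& g=\alpha_\psi(x).
\end{cases}
\]
Hence $\alpha_\psi(x)$ does not depend on $\psi$. The $\alpha_\psi$ then combine into a solution of the system, which contradicts Lemma \ref{lem:marginals}(1). This proves the claim.

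Start from $\alpha=\emptyset$ and apply the claim $\ell$ times. Each time, set the second extension aside and continue with $\alpha_\psi$. Together with the last $\alpha_\psi$, this gives $\ell+1$ pairwise conflicting assignments with $|y|\ge\eta$. By (a), they index a diagonal principal submatrix of $Y$. Therefore $\sigma_{\ell+1}(Y)\ge\eta$.
\end{proof}

We keep this notation from now on. Note that $\|Be_1\|=1$ and $\|B\|_F\le d$. Let $\Pi$ be the orthogonal projector onto $\mathbb L$. Call a $d\times d$ matrix $X$ a \emph{certificate} if
\[
\operatorname{rank}X\le\ell\quad\text{and}\quad\|X-\Pi X\|_F<\eta\,|(\Pi X)_{11}| .
\]
For rational $X$ this can be tested in polynomial time. By Theorem \ref{thm:hidden}(2), certificates exist only if $\varphi$ is satisfiable. For a tensor $\X$, let $\X^\square$ be the mode-3 unfolding of $\X(1{:}d,1{:}d,:)$.

\begin{mylem}\label{lem:certificate}
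Let $\X=\sum_iX_i\otimes y_i$ have width $\ell$. Let $M$ be a matrix with rows in $\mathbb L$ and $Me_1\ne0$. If $\|\X^\square-M\|_F\le\frac\eta2\|Me_1\|$, then the leading $d\times d$ block of some $X_i$ is a certificate.
\end{mylem}

\begin{proof}
Being a certificate is invariant under nonzero scaling. We may thus normalize the $y_i$ and complete them to an orthonormal basis, adding zero matrices $X_i$. Let $X_i'$ be the leading block of $X_i$, and put $Y_i=M^Ty_i\in\mathbb L$. The hypothesis reads
\[
\sum_i\|X_i'-Y_i\|_F^2\le\frac{\eta^2}4\sum_i(Y_i)_{11}^2 .
\]
So some $i$ has $a:=|(Y_i)_{11}|>0$ and $\|X_i'-Y_i\|_F\le\eta a/2$. Then $\|X_i'-\Pi X_i'\|_F\le\eta a/2$ and $|(\Pi X_i')_{11}|\ge3a/4$. Thus $X_i'$ is a certificate. It is nonzero, so it comes from an original term.
\end{proof}

Both lower bounds use Algorithm \ref{alg:sat}. There $\A_0$ is a random tensor of polynomial size, built from $\Gamma$ alone in the manner of Remark \ref{rem:precision}. The parameters $k_1,\gamma_0,\varepsilon$ are computed from $\Gamma$ in polynomial time.

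\begin{algorithm}[htb]
\caption{Satisfiability test from an efficient approximation algorithm}\label{alg:sat}
\begin{algorithmic}[1]
\REQUIRE a 3-CNF formula $\varphi$
\ENSURE accept or reject
\STATE Compute $\Gamma$ by Theorem \ref{thm:hidden}, and reject if $\varphi$ is reported unsatisfiable;
\STATE Sample $\A_0$ and run the approximation algorithm on it;
\STATE Accept if and only if the leading block of some output slice is a certificate.
\end{algorithmic}
\end{algorithm}

\begin{mycor}\label{cor:principle}
Suppose that for every satisfiable $\varphi$ there is a random tensor $\A_1$, which may depend on $W$, such that, with the same parameters:\\
{\rm(1)} the output on $\A_1$ contains a certificate with probability at least $0.4$;\\
{\rm(2)} the output laws on $\A_0$ and $\A_1$ are at distance at most $0.1$.\\
Then $\NP=\RP$.
\end{mycor}

\begin{proof}
Algorithm \ref{alg:sat} runs in polynomial time and never accepts an unsatisfiable formula. By Remark \ref{rem:precision}, it accepts a satisfiable one with probability at least $0.4-0.1-0.02>1/4$.
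\end{proof}

\section{Randomized O-SVD with Few Passes}\label{sec:pass}

We first construct the random tensors and show that few passes cannot distinguish them. We then derive the lower bound and compare it with the error of the RO-SVD.

\subsection{The Random Tensors}

Let $n=k^c$, where the integer $c\ge4$ is a sufficiently large constant. Since $k\ge16$, this makes $n$ larger than any prescribed constant. Consider an algorithm with $t$ passes, $2\le t\le\sqrt n$, and at most $Q=\lfloor n/(6t)\rfloor$ products. Put $(t_1,t_2)=(t-1,t)$ if its first pass uses $A$, and $(t_1,t_2)=(t,t-1)$ if it uses $A^T$.

Let $h=d^2+2Q$ and $L=2t+1$. We have $2LQ\le5n/6$ and $k+L(d^2+4)\le n/6$, so that
\begin{equation}\label{eq:room}
k+L(h+4)\le n .
\end{equation}
Fix $\tau,\delta\in(0,1)$. By \eqref{eq:room} there is a diagonal matrix $\Lambda$ of order $n-k$ whose entries are the numbers $\lambda_l=\tau l/L$, $1\le l\le L$, each repeated at least $h+4$ times.

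Let $S$ be a symmetric matrix of order $k$ with $I\preceq S\preceq(1+\delta)I$. Let $O_1,O_2$ be Haar orthogonal matrices of order $n$, and let $G$ be an $(n-k)\times d^2$ Gaussian matrix, all independent. With $\beta=1/(100n)$, define
\[
D=\begin{bmatrix}S&\\&\Lambda\end{bmatrix},\quad
Z_0=\begin{bmatrix}S^{-t_2}B\\G\end{bmatrix},\quad
K=\beta O_2Z_0,\quad
J=\big[\,K,\ (I-KK^T)_+^{1/2}\,\big],
\]
where the subscript $+$ replaces negative eigenvalues by zero. The $i$th frontal slice of $\A(S)\in\R^{n\times n\times n}$ is formed from the $i$th row of
\begin{equation}\label{eq:tensor}
O_1DO_2^TJ\in\R^{n\times(d^2+n)} .
\end{equation}
The first $d^2$ entries fill the leading $d\times d$ block, and the last $n$ entries fill row $d+1$. All other entries are zero.

Let $G_1,G_2$ be further independent $n\times Q$ Gaussian matrices, and put $Z_1=G_1$ and $Z_2=[Z_0,G_2]$. The next lemma is a version of the Krylov reduction of \cite{Chewi} that keeps track of passes and parity.

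\begin{mylem}\label{lem:krylov}
The output law of the algorithm on $\A(S)$ can be generated, by a randomized procedure that does not depend on $S$, from the matrices
\begin{equation}\label{eq:moments}
Z_a^TD^jZ_b,\qquad a,b\in\{1,2\},\quad 0\le j\le t_a+t_b,\quad j\equiv t_a+t_b\pmod2 .
\end{equation}
\end{mylem}

\begin{proof}
Once $K$ has been generated, $J$ is known. It then suffices to answer products with $O_1DO_2^T$ and its transpose.

Condition on $Z_0$, and sample $O_1$ and $O_2$ only as far as they are needed. For each $O_a$ keep orthonormal lists $(r_i)$ and $(r_i')$ with $O_ar_i=r_i'$. Given the history, $O_1$ and $O_2$ are independent and uniform subject to these equations.

To evaluate $O_a^Tx$, append to $(r_i')$ the normalized component of $x$ orthogonal to that list, if this component is nonzero. Its preimage is uniform on the unit sphere orthogonal to $(r_i)$. We generate the preimage by orthonormalizing an unused column of $G_a$ against $(r_i)$. To evaluate $O_av$, exchange the roles of the lists and use a fresh Gaussian vector. By the invariance of Haar measure, both steps preserve the stated conditional law.

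Begin by evaluating $O_2$ on the columns of $Z_0$, which gives $K$. In each pass, first apply $O_2^T$ or $O_1^T$ to all queries. Then multiply the results by $D$, and finally apply $O_1$ or $O_2$, respectively.

By induction, every vector $r_i$ or $v$ associated with $O_b$ is a combination of columns of the matrices $D^jZ_a$, where $j$ is even if $a=b$ and odd otherwise. Moreover $j\le t_a$. Indeed, a pass raises $j$ by at most one, and the first pass does not multiply the columns of the matrix $Z_a$ with $t_a=t-1$. Store these vectors by their coefficients. The procedure then needs only inner products between vectors associated with the same $O_b$, and \eqref{eq:moments} supplies them.
\end{proof}

\begin{mylem}\label{lem:wishart}
Let $V=X^TX$, where $X$ is an $N\times h$ Gaussian matrix and $N\ge h+4$. For symmetric $\Delta$, the laws of $V$ and $V+\Delta$ are at distance at most $h\|\Delta\|_2/2$.
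\end{mylem}

\begin{proof}
The density $f$ of $V$ is proportional to $\det(V)^{(N-h-1)/2}e^{-\tr V/2}$ on the positive definite cone. Extended by zero, it is continuously differentiable. The distance is therefore at most
\[
\frac12\int|\partial_\Delta f|=\frac14\,\E\left|(N-h-1)\tr(V^{-1}\Delta)-\tr\Delta\right|\le\frac h2\|\Delta\|_2 ,
\]
where we used $\E\tr V^{-1}=h/(N-h-1)$.
\end{proof}

\begin{mylem}\label{lem:close}
The output laws on $\A(S)$ and $\A(I)$ are at distance at most $11^{2t}n^3\delta\,\tau^{-(2t-2)}$.
\end{mylem}

\begin{proof}
By Lemma \ref{lem:krylov}, it suffices to compare the laws of \eqref{eq:moments}.

\smallskip
\noindent\textbf{Part I:} We remove the dependence on $S$ from the two highest degrees. Let $F_1$ be the first $k$ rows of $G_1$. Let $F_2$ consist of $B$ followed by the first $k$ rows of $G_2$. Then $F=[F_1,F_2]$ satisfies $\E\|F\|_F^2\le kh$.

Multiply the first $k$ rows of each $G_a$ by $S^{-t_a}$. In an eigenbasis of $S$, this scales $2Qk$ independent normal variables by factors in $[1-t\delta,1]$. For $0<\lambda\le1$, the density of $N(0,1)$ is at least $\lambda$ times that of $N(0,\lambda^2)$, so their distance is at most $1-\lambda$. The modification thus changes the law by at most $tkh\delta$.

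The first $k$ rows of $Z_a$ are now $S^{-t_a}F_a$. Let $V_l$ be the Gram matrix of the columns of $[Z_1,Z_2]$, restricted to the rows belonging to $\lambda_l$. The $V_l$ are Wishart matrices as in Lemma \ref{lem:wishart}, independent of each other and of $F$. Each matrix in \eqref{eq:moments} is the $(a,b)$ block of
\begin{equation}\label{eq:split}
F^TF+E_j+\sum_{l=1}^L\lambda_l^jV_l .
\end{equation}
For $j\le2t-2$, the symmetric matrix $E_j$ has blocks $F_a^T(S^{j-t_a-t_b}-I)F_b$. The exponents lie in $[-2t,0]$, so $\|E_j\|_F\le2t\delta\|F\|_F^2$. For $j\in\{2t-1,2t\}$, only blocks with $j=t_a+t_b$ occur in \eqref{eq:moments}, so we may take $E_j=0$. The data for $\A(I)$ are given by \eqref{eq:split} with all $E_j=0$.

\smallskip
\noindent\textbf{Part II:} We absorb the $E_j$ into the $V_l$. Let $\sum_{j=0}^{2t}c_{lj}x^j$ be the $l$th Lagrange polynomial for the nodes $1/L,\dots,L/L$. Put $\Delta_l=\sum_jc_{lj}\tau^{-j}E_j$. Interpolation of the monomials gives $\sum_l\lambda_l^j\Delta_l=E_j$ for $0\le j\le2t$. Also,
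\[
\sum_{l,j}|c_{lj}|\le\sum_{l=1}^L\frac{(2L)^{L-1}}{(l-1)!\,(L-l)!}=\frac{(4L)^{L-1}}{(L-1)!}\le(4e)^{L-1}\le11^{2t}.
\]
Hence $\sum_l\|\Delta_l\|_2\le11^{2t}\tau^{-(2t-2)}\cdot2t\delta\|F\|_F^2$.

Given $F$, adding the $E_j$ amounts to replacing each $V_l$ by $V_l+\Delta_l$. By Lemma \ref{lem:wishart}, and after averaging over $F$, this changes the law by at most $11^{2t}\tau^{-(2t-2)}tkh^2\delta$. The cost of Part I is smaller than this, and $2tkh^2\le n^3$ by \eqref{eq:room}.
\end{proof}

\subsection{The Lower Bound}

\begin{mythm}\label{thm:pass}
Fix $\ell\ge2$ and $\theta>0$. Let $t=t(n)$ and $C=C(n)$ be positive integers, computable in time polynomial in $n$, with $2\le t\le\sqrt n$. Consider the tensors $\A\in\R^{n\times n\times n}$, with $k_1\le n^\theta$ and $k_2=2$, whose first $k_1$ O-SVD slices have rank at most two and whose gap is at least
\[
\gamma_0=(Cn^5)^{-(2t-2)} .
\]
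Unless $\NP=\RP$, no efficient algorithm with $t$ passes and at most $n/(6t)$ products is a $C$-approximation of width $\ell$ on these tensors for all large $n$.
\end{mythm}

\begin{proof}
Suppose that such an algorithm exists. Use the construction above with $c\ge1/\theta$ and
\[
k_1=k,\qquad\tau=\frac1{Cn^2},\qquad\varepsilon=\tau\sqrt n,\qquad\delta=\frac{\tau^{2t-2}}{10\cdot11^{2t}n^3}.
\]
These numbers are rational, since $n=d^{4c}$. The tensor $\A_0=\A(I)$ is built from $\Gamma$ alone. For satisfiable $\varphi$, let $\A_1=\A(S)$ with
\[
S=W\diag(s_1,\dots,s_k)W^T,\qquad s_i=1+\delta(k-i)/k .
\]
Lemma \ref{lem:close} gives condition (2) of Corollary \ref{cor:principle}. It remains to prove condition (1).

Since $\E\|K\|_F^2\le\beta^2nd^2\le10^{-4}$, we have $\|K\|_F\le1$ with probability at least $0.99$. Assume this event. Then $JJ^T=I$, so the singular values of the unfolding are the $s_i$ and the entries of $\Lambda$. Hence
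\[
\gamma(\A_1)\ge\frac\delta{2k}\ge\frac{\tau^{2t-2}}{20\cdot11^{2t}n^4}\ge\Big(\frac\tau{n^3}\Big)^{2t-2}=\gamma_0 ,
\]
where the last inequality holds for $n\ge1000$.

For $i\le k$, the $i$th left singular vector is $O_1\left[\begin{smallmatrix}w_i\\0\end{smallmatrix}\right]$. Since $\A_1^\square=\beta O_1DZ_0$, the leading block of $H_i$ is $\beta s_i^{1-t_2}B^Tw_i$, which has rank at most one. The other nonzero entries of $H_i$ lie in one row. Thus $H_i$ has rank at most two, and $e(\A_1)=\|\Lambda\|_F\le\varepsilon$ by \eqref{eq:error}.

All assumptions of the algorithm are met. With probability at least $1/2$, its output therefore satisfies $\|\A_1-\X\|_F\le C\varepsilon=n^{-3/2}$. The matrix
\[
M=\beta O_1\begin{bmatrix}S^{1-t_2}B\\0\end{bmatrix}
\]
has rows in $\mathbb L$, and $\|Me_1\|\ge\beta(1-t\delta)\ge\beta/2$. Moreover $\|\A_1^\square-M\|_F=\beta\|\Lambda G\|_F\le\tau$. For large $n$,
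\[
\|\X^\square-M\|_F\le2n^{-3/2}\le\frac{\eta\beta}4\le\frac\eta2\|Me_1\| .
\]
By Lemma \ref{lem:certificate}, the output contains a certificate with probability at least $0.49$.
\end{proof}

\begin{mycor}\label{cor:pass}
Assume $\NP\ne\RP$. Fix $\ell\ge2$ and $t\ge2$, and let $k_2=2$. On $n\times n\times n$ tensors, no efficient algorithm of width $\ell$ guarantees\\
{\rm(1)} the factor $2^n$ with $t$ passes and $n/(6t)$ products;\\
{\rm(2)} the factor $2^n$ with $\sqrt n/3$ products, however adaptively they are chosen;\\
{\rm(3)} a factor $n^b\gamma(\A)^{-\omega}$, for constants $b$ and $0\le\omega<1/(2t-2)$, with $t$ passes and $n/(6t)$ products.
\end{mycor}

\begin{proof}
For (1), take $C=2^n$. For (2), take $C=2^n$ and $\lfloor\sqrt n/3\rfloor+1$ passes, the first of which is empty. For (3), take $C=n^a$ with an integer $a$. On the tensors of Theorem \ref{thm:pass} the factor is at most $n^{b+\omega(2t-2)(a+5)}$, which is at most $C$ for large $a$.
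\end{proof}

\begin{myrek}\label{rem:source}
Apply \cite[Theorem 4.2]{DWX} to the tensors of Theorem \ref{thm:pass}, with target rank three in each slice and no power iteration. Its second term vanishes, so it asserts an expected error of at most $(1+k_1/(p-1))^{1/2}e(\A)$ after two passes. Part II of its proof uses the singular values of the exact slices in place of those of the computed slices, and this step is not justified. By Theorem \ref{thm:pass}, no efficient replacement for the algorithm, with the same passes, products and width, has such a guarantee unless $\NP=\RP$.
\end{myrek}

\subsection{RO-SVD and its Error Analysis}

The RO-SVD computes a rank-$k_1$ randomized SVD $\sum_i\widehat\sigma_i\widehat u_i\widehat v_i^T$ of $A$ with $q$ power iterations. It then applies a rank-$k_2$ randomized SVD to each slice $\widehat H_i=\widehat\sigma_i\widehat v_i=A^T\widehat u_i$. The next theorem shows that the exponent in Corollary \ref{cor:pass}(3) is attained, and that the restriction on running time is necessary.

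As in \cite{DWX}, we work here in exact arithmetic. Algorithm \ref{alg:sat} uses its subroutine as a black box. It therefore applies in that model as well, where it yields a satisfiability test with polynomially many operations.

\begin{mythm}\label{thm:upper}
Let $\gamma=\gamma(\A)>0$, $p\ge2$ and $\mu_a=1+k_a/(p-1)$ for $a=1,2$. In exact arithmetic:\\
{\rm(1)} the output $\X$ of the RO-SVD, obtained in $2q+2$ passes, satisfies
\[
\E\|\A-\X\|_F\le6\sqrt{k_1\mu_1\mu_2}\;\gamma^{-1/(4q+2)}\,e(\A);
\]
{\rm(2)} with unlimited time, two passes and $4k_1+2$ products yield an oriented decomposition $\X$ of width $k_2$, with at most $k_1$ terms, such that $\E\|\A-\X\|_F\le4e(\A)$.
\end{mythm}

\begin{proof}
\textbf{Part I:} We compare the computed and the exact slices. Let $v_j$ be a full orthonormal basis of right singular vectors of $A$, and let $\Sigma_2=\diag(\sigma_j)_{j>k_1}$. Express the Gaussian test matrix $\Omega$ in this basis, and split it after $k_1$ rows into $\Omega_1$ and $\Omega_2$. Put
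\[
b_j=\|\Sigma_2\Omega_2\Omega_1^\dagger e_j\|,\qquad
\xi^2=\|\Sigma_2\|_F^2+\sum_{j\le k_1}b_j^2,\qquad
\kappa=\gamma^{1/(4q+2)} .
\]
By Lemma \ref{lem:rsvd}, $\E\xi^2=\mu_1\|\Sigma_2\|_F^2$. We claim that
\begin{equation}\label{eq:slice}
\min_{|\lambda|\le1}\|\widehat H_i-\lambda H_i\|_F\le4\xi/\kappa\qquad(i\le k_1).
\end{equation}
Put $x=\xi/\sigma_i$. If $x\ge\kappa/4$, take $\lambda=0$ and use $\widehat\sigma_i\le\sigma_i$. Assume now that $x<\kappa/4$.

Let $P$ project orthogonally onto the range of $(AA^T)^qA\Omega$, and put $R=(I-P)A$ and $a_j=\|Rv_j\|$. Multiplication by $\Omega_1^\dagger e_j$ shows that, for $j\le k_1$, this range contains a vector $u_j+f_j$ with
\[
f_j\perp u_1,\dots,u_{k_1},\qquad\|f_j\|\le\sigma_{k_1+1}^{2q}\,b_j/\sigma_j^{2q+1}.
\]
Thus $a_j\le(\sigma_{k_1+1}/\sigma_j)^{2q}b_j$ for $j\le k_1$, while $a_j\le\sigma_j$ for all $j$. Since $\sigma_{k_1+1}\le\xi<\sigma_i/2$, we obtain
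\begin{equation}\label{eq:a}
\sum_ja_j^2\le\xi^2,\qquad\sum_{\sigma_j\ge\sigma_i/2}a_j^2\le(2x)^{4q}\xi^2,\qquad a_i\le x^{2q}\xi .
\end{equation}
The minimax principle on the span of $u_1+f_1,\dots,u_i+f_i$ gives
\[
\sigma_i^2\ge\widehat\sigma_i^2\ge\frac{\sigma_i^2}{1+x^{4q+2}}\ge\sigma_i^2(1-\gamma/16).
\]
Therefore $d_j=|\sigma_j^2-\widehat\sigma_i^2|$ is at least $\gamma\sigma_i^2/2$ for all $j\ne i$. It is at least $\sigma_i^2/2$ when $\sigma_j<\sigma_i/2$.

Write $\widehat v_i=\sum_jc_jv_j$ and $r=\|R\widehat v_i\|$. From $A^TPA\widehat v_i=\widehat\sigma_i^2\widehat v_i$ we get $(A^TA-\widehat\sigma_i^2I)\widehat v_i=R^TR\widehat v_i$. Hence $|c_j|\le a_jr/d_j$ for $j\neq i$. By \eqref{eq:a},
\[
r\le a_i+r\sum_{j\ne i}\frac{a_j^2}{d_j}\le a_i+r\Big(\frac{(2x)^{4q+2}}{2\gamma}+2x^2\Big)\le a_i+\frac r4 ,
\]
so $r\le2x^{2q}\xi$. Using \eqref{eq:a} again,
\[
\widehat\sigma_i\Big(\sum_{j\ne i}c_j^2\Big)^{1/2}\le\sigma_ir\Big(\sum_{j\ne i}\frac{a_j^2}{d_j^2}\Big)^{1/2}\le4\xi x^{2q+1}\Big(\frac{(2x)^{2q}}\gamma+1\Big)\le\frac{2\xi}\kappa .
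\]
This proves \eqref{eq:slice} with $\lambda=\widehat\sigma_ic_i/\sigma_i$.

\smallskip
\noindent\textbf{Part II:} The errors of the two stages are orthogonal. Apply Lemma \ref{lem:rsvd} to the first stage and, conditionally on $\Omega$, to the second. By \eqref{eq:slice},
\[
\E\|\A-\X\|_F^2\le\mu_1\|\Sigma_2\|_F^2+\mu_2\sum_{i\le k_1}\Big(2\sum_{j>k_2}\sigma_j(H_i)^2+\frac{32\,\E\xi^2}{\kappa^2}\Big)\le\frac{33k_1\mu_1\mu_2}{\kappa^2}\,e(\A)^2 .
\]
Statement (1) follows.

\smallskip
\noindent\textbf{Part III:} Take $q=0$ and $p=k_1+1$. Two passes give $PA$, and $\E\|A-PA\|_F\le\sqrt2\,e(\A)$. Among the oriented decompositions of width $k_2$ with at most $k_1$ terms, let $\X$ be one whose unfolding is nearest to $PA$. The TO-SVD is a candidate, so $\|\A-\X\|_F\le2\|A-PA\|_F+e(\A)$. This proves (2).
\end{proof}

Table \ref{tab:cost} collects the results of this section.

\begin{table}[htb]
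\centering
\caption{Comparison on $n\times n\times n$ tensors with $k_2=2$ and fixed $q$. The upper bounds hold in expectation. The last row assumes $\NP\ne\RP$ and constant width.}\label{tab:cost}
\small
\begin{tabular}{c|c|c|c|c}
\hline
Algorithm&Passes&Products&Time&Error divided by $e(\A)$\\\hline
TO-SVD&$1$&$n$&polynomial&$1$\\\hline
Sketch and search&$2$&$4k_1+2$&unlimited&$\le4$\\\hline
RO-SVD&$2q+2$&$(2q+2)(k_1+p)$&polynomial&$O(k_1)\,\gamma^{-1/(4q+2)}$\\\hline
Any&$2q+2$&$\le n/(12q+12)$&polynomial&not $n^{O(1)}\gamma^{-\omega}$, $\omega<\frac1{4q+2}$\\\hline
\end{tabular}
\end{table}

\section{Memory Cost for Video Streams}\label{sec:memory}

Ding \emph{et al.} \cite{DWX} proposed video streams as a topic for further work. A \emph{streaming algorithm} reads the frontal slices, or frames, in order, in $t$ sweeps. It has full access to the current frame, but keeps only $m$ bits when it leaves that frame. The output is computed from the final $m$ bits. A read-only random string is available and is not counted as memory. No restriction to linear operations is made.

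\begin{mythm}\label{thm:memory}
Fix $\ell\ge2$ and $0<\theta<1$. Let $t,m,C$ be positive integer functions of $n$, computable in time polynomial in $n$, with
\[
t\,m\,C^2\le n^{2-\theta}.
\]
Consider the tensors $\A\in\R^{n\times n\times I_3}$ with $k_1=I_3\le n^\theta$, $k_2=2$ and gap at least $\gamma_0=n^{-2}$. Unless $\NP=\RP$, no efficient streaming algorithm with $t$ sweeps and $m$ bits is a $C$-approximation of width $\ell$ on these tensors for all large $n$.
\end{mythm}

\begin{proof}
Suppose that such an algorithm exists. Let $n=k^c$ and $I_3=2k$, and put
\[
N=n(n-d-1),\qquad\nu=\frac\eta{8Ck},\qquad\varepsilon=4\nu d^2,\qquad\rho=\frac{30k^2}{\nu\sqrt N}.
\]
Then $tm\rho^2=O(k^6n^{-\theta})$. We take the constant $c$ so large that $2k\le n^\theta$ and $2tm\rho^2\le0.01$.

For $i\le k$, define a $(d+1)\times k$ matrix $T_i$ as follows. Its leading $d\times d$ block is row $i$ of $B/d$, its last row is row $i$ of $(I-BB^T/d^2)^{1/2}$, and its other entries are zero. The $T_i$ are orthonormal in the Frobenius inner product. Let the top $d+1$ rows of frames $i$ and $k+i$ be $[T_i,0,0]$ and $[0,T_i,0]$, respectively, with column blocks of sizes $k$, $k$ and $n-2k$.

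Fill the remaining $N$ entries of frame $j$ with row $j$ of $\nu G/\sqrt N$. Here $G\in\R^{2k\times N}$ has independent centered normal columns with covariance $\Psi$. For $\A_0$ take $\Psi=I$. For $\A_1$ take
\[
\Psi=\begin{bmatrix}I&\Theta\\\Theta&I\end{bmatrix},\qquad\Theta=\rho\,W\diag(1/k,2/k,\dots,1)W^T .
\]
We check the two conditions of Corollary \ref{cor:principle}.

\smallskip
\noindent\textbf{Part I:} The eigenvalues $1\pm\rho i/k$ of $\Psi$ are at least $\rho/k$ apart, and the eigenvectors are $(w_i,\pm w_i)/\sqrt2$. Combining the top parts of the frames by such a vector gives $[T,\pm T,0]/\sqrt2$, where $T=\sum_j(w_i)_jT_j$. This matrix has rank at most two.

The unfolding of $\A_1$ satisfies $AA^T=I+\nu^2\widehat\Psi$ with $\widehat\Psi=GG^T/N$. We have $\E\|\widehat\Psi-\Psi\|_F^2\le8k^2/N$. With probability at least $0.99$, therefore,
\[
\|\widehat\Psi-\Psi\|_2\le30k/\sqrt N=\nu\rho/k .
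\]
Assume this event. The eigenvalues of $\widehat\Psi$ are then at most $2$ and at least $\rho/(2k)$ apart. Hence $\sigma_1^2\le2$ and, for large $n$,
\[
\gamma(\A_1)\ge\frac{\nu^2\rho}{8k}\ge\frac\eta{3Cn}\ge n^{-2}.
\]

A unit eigenvector $u$ of $\widehat\Psi$ with eigenvalue $\lambda$ satisfies $\|(\Psi-\lambda I)u\|\le\nu\rho/k$. All eigenvalues of $\Psi$ but one are at least $\rho/(2k)$ away from $\lambda$. So $u$ lies within $2\nu$ of a multiple of an eigenvector of $\Psi$. Consequently, the top part of every O-SVD slice lies within $2\nu$ of a matrix of rank at most two. The bottom parts have total squared norm $\nu^2\tr\widehat\Psi\le4k\nu^2$. Thus $e(\A_1)^2\le12k\nu^2\le\varepsilon^2$.

The matrix $M=\A_1^\square=\left[\begin{smallmatrix}B\\0\end{smallmatrix}\right]/d$ has rows in $\mathbb L$, and $\|Me_1\|=1/d$. Since $C\varepsilon=\eta/(2d^2)\le\eta/(2d)$, Lemma \ref{lem:certificate} gives a certificate with probability at least $0.49$.

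\smallskip
\noindent\textbf{Part II:} Let two players hold $k\times N$ Gaussian matrices whose corresponding entries form independent pairs, all with correlation $\rho$ or all with correlation $0$. The second player replaces each entry $y$ in row $i$ by $(i/k)y+\sqrt{1-(i/k)^2}\,g$, with a fresh standard normal $g$. Both then multiply their matrices by $W$ on the left. They now hold the two halves of $G$ for $\A_1$ or for $\A_0$, respectively.

They run the streaming algorithm by passing its memory back and forth, which takes $2tm$ bits. For each value of the read-only random string, Lemma \ref{lem:comm} bounds the divergence between the transcript laws by $2tm\rho^2\le0.01$. By Pinsker's inequality, the output laws are at distance at most $0.1$.
\end{proof}

\begin{myrek}
The proof is unchanged if polynomially many zero frames are appended, so it also covers $k_1\ll I_3$. The restriction on time is again essential. The TO-SVD has Tucker rank at most $(k_1k_2,k_1k_2,k_1)$. In exact arithmetic, the one-pass sketch of \cite[Theorem 5.2]{Sun} therefore gives a tensor at expected distance $O(e(\A))$ from $\A$. The search in Part III of the proof of Theorem \ref{thm:upper} turns it into an oriented decomposition with error of the same order. In Theorem \ref{thm:memory} with $\theta\le1/2$, this sketch has only $O(k_1n)$ entries.
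\end{myrek}

\section{Conclusion}\label{sec:conclusion}

The accuracy of the TO-SVD can be reached in polynomial time, and it can be reached up to a constant factor from a small sketch. Unless $\NP=\RP$, an algorithm of constant width cannot do both. For a fixed number $q$ of power iterations, the gap exponent $1/(4q+2)$ of the RO-SVD is optimal, even against methods with a constant fraction of $n$ products. For streams, a constant factor in a constant number of sweeps needs memory close to the size of a frame.

These are worst-case statements, in which $k_1$ grows like a small power of $n$ and the gaps tend to zero. They do not cover outputs in which a few slices have large rank, or other formats such as the Tucker format. Two questions remain open: whether the bounds extend from the largest rank of a slice to the average rank, and whether $\sqrt n$ in Corollary \ref{cor:pass}(2) can be replaced by a multiple of $n$.

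\end{document}
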